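# Optimal Causal Graph Pruning Under Tiered Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which edges of a causal graph must be known in order to identify a (conditional) causal effect under tiered knowledge. The pruning theorem of Chen & Barker keeps every edge that enters a tier between the first treatment and the last outcome. We show that the edges *inside the tiers that contain a treatment* are enough. From these edges and the observational distribution, our procedure computes every effect that is identifiable in the full graph. It never returns a wrong value and needs no faithfulness assumption. Arbitrary conditioning sets require, in addition, only certain edges that enter the treatment tiers. We also solve the problem in which identifiability must be read from the pruned graph alone, and there we allow bidirected edges across tiers. Both prunings are optimal edge by edge, for every query, once each tier has seven variables outside the query.

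## 1 Introduction

Interventional queries ask what happens when an action is imposed on a system. A causal effect answers a question such as "How likely is a student to graduate if assigned a tutor?" A conditional causal effect asks the same about a subpopulation, for example the students who go on to pass their first exam. A query is *identifiable* when the causal graph $G$ and the observational distribution $\Pr(\mathbf V)$ determine its value. Complete identification algorithms exist for both kinds of query (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006a;b), but they take all of $G$ as input.

Background knowledge can reduce how much of $G$ has to be specified. Suppose the variables fall into ordered tiers, with hidden confounding only within a tier (Andrews et al., 2020). Chen & Barker proved that a causal effect can then be identified from the edges that enter the tiers between the first treatment and the last outcome. They also showed that neither end of this interval can be moved in the worst case. For general conditional effects, their method prunes only the tiers that follow all outcomes and conditioning variables. They left confounding across tiers open.

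The main contribution of this work is the exact set of edges that a query needs. As a first example, let tier 1 consist of $X\leftrightarrow A\leftrightarrow B$ and $X\to B$, and let $Y$ lie many tiers later. The existing theorem prunes nothing for $\Pr_X(Y)$. Our method needs only the three edges of tier 1. It uses $\Pr(\mathbf V)$ to find which of $A$ and $B$ the later tiers pass on to $Y$. If only $A$ is passed on, the effect is $\sum_a\Pr(a)\Pr(y|x,a)$. If only $B$ is, the effect is $\Pr(y|x)$. If both are, the effect is unidentifiable in $G$.

Section 2 fixes notation. Section 3 gives the optimal pruning for causal effects and conditional causal effects, and then the optimal purely graphical pruning with confounding across tiers. Section 4 draws a consequence for causal discovery, and Section 5 concludes. The proofs are in the Appendix.

## 2 Technical Preliminaries

Every variable has finitely many states, and at least two. We write $X$ for a variable, $\mathbf X$ for a set, and $x,\mathbf x$ for their states.

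### 2.1 Causal Graphs and Tiered Knowledge

A causal graph $G$ is an acyclic directed mixed graph over observed variables $\mathbf V$. Each bidirected edge stands for a hidden parent of its two endpoints. We write $G[\mathbf C]$ for an induced subgraph and $Pa_G(\mathbf C)$ for the observed parents of $\mathbf C$. Every variable is its own ancestor. A nonempty set $\mathbf C$ is *c-connected* if the bidirected edges of $G[\mathbf C]$ connect it. The maximal c-connected sets are the *c-components*.

Tiered knowledge partitions $\mathbf V$ into tiers $\mathbf V^1,\dots,\mathbf V^t$. We write $\Gamma(V)$ for the tier index of $V$, and $\Gamma^-,\Gamma^+$ for the smallest and largest index in a set. We also write $\mathbf R^i=\mathbf R\cap\mathbf V^i$ and $\mathbf V^{<i}=\bigcup_{j<i}\mathbf V^j$.

**Definition 2.1.** A *confounding pattern* is an undirected graph on the tier indexes. An edge $V\to W$ is *permitted* if $\Gamma(V)\le\Gamma(W)$. An edge $V\leftrightarrow W$ is permitted if $\Gamma(V)$ and $\Gamma(W)$ are equal or adjacent in the pattern. The tiers are *strict* if the pattern has no edges.

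Strict tiers are the setting of Andrews et al. (2020) and Chen & Barker. All graphs below use only permitted edges. For an edge set $\mathcal K$, the pruned graph $G\cap\mathcal K$ keeps all variables and the edges of $G$ that lie in $\mathcal K$.

### 2.2 Identifying (Conditional) Causal Effects

A model of $G$ assigns a conditional probability table to each observed and hidden variable. We consider only models with $\Pr(\mathbf V)>0$. A property holds for *almost every* model if, for each choice of state spaces, it fails only on a Lebesgue-null set of parameters.

A query $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$ has disjoint treatments $\mathbf X$, outcomes $\mathbf Y\neq\emptyset$ and conditioning variables $\mathbf Z$. Its *value* is the table of all $\Pr_{\mathbf x}(\mathbf y|\mathbf z)$. It is *identifiable* in $G$ if any two models of $G$ with the same $\Pr(\mathbf V)$ give it the same value. We set
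$$\mathbf T=\mathbf Y\cup\mathbf Z,\qquad \tau=\Gamma^+(\mathbf T),\qquad \zeta=\Gamma^+(\mathbf Z)\quad(\zeta=0\text{ if }\mathbf Z=\emptyset).$$
The members of $\mathbf T$ are *targets*. If tier $\tau$ contains exactly one target, that target is *terminal*. Variables outside $\mathbf X\cup\mathbf T$ are *spare*. A *treatment tier* is a tier $i\le\tau$ that contains a treatment. We assume there is one, since otherwise the query equals $\Pr(\mathbf Y|\mathbf Z)$.

Let $Q[\mathbf C]=\Pr_{\mathbf v\setminus\mathbf c}(\mathbf c)$. For a c-connected set $\mathbf S\subseteq\mathbf C$, the procedure IDENTIFY$(\mathbf S,\mathbf C)$ of Tian & Pearl (2003) uses $G[\mathbf C]$ to compute $Q[\mathbf S]$ from $Q[\mathbf C]$, or fails (Appendix A). Under strict tiers, $Q[\mathbf V^i]=\Pr(\mathbf v^i|\mathbf v^{<i})$.

Finally, let $\mathbf A$ be the set of ancestors of $\mathbf T$ in $G[\mathbf V\setminus\mathbf X]$. Let $G'$ be $G[\mathbf A]$ without the directed edges that leave $\mathbf Z$. We write $\mathbf D=\mathbf D(G)$ for the set of variables joined to $\mathbf Y$ by a path of any kind in $G'$. If $\mathbf Z=\emptyset$, then $\mathbf D=\mathbf A$.

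## 3 Optimal Graph Pruning Under Tiered Knowledge

Several reductions of a causal graph preserve identifiability. Variable pruning and clustering (Tikka & Karvanen, 2018; Tabell et al., 2025; Nykänen et al., 2026) do so under conditions that are checked on the original graph. Cluster graphs (Anand et al., 2023) leave some edges unspecified, but identify only what is identifiable for every way of filling them in. Jahn et al. (2025) allow confounding across time steps and show that a bounded stretch of the past decides identifiability, provided the same edges repeat at every step. The closest work is that of Chen & Barker, whose pruning depends only on the tiers and the query. Ours has the same property.

We build on several earlier ideas. Blondel et al. (2016) observed that when confounding stays within time slices, an obstruction to identification lies in the slice of the treatment. Our factorization by tiers is a form of the g-formula (Robins, 1986). Discarding variables by independence checks is familiar from covariate selection (de Luna et al., 2011), and Shpitser et al. (2009) apply such checks to identified interventional distributions. Tian (2004) proposed cancelling the factors that are not linked to the outcomes.

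### 3.1 Edge Pruning for Causal Effects

The tiers are strict in Sections 3.1 and 3.2. We first state what a pruning must achieve.

**Definition 3.1.** A set $\mathcal K$ of permitted edges is *sufficient* for a query if some procedure, given only the tiers, the query, $G\cap\mathcal K$ and $\Pr(\mathbf V)$, has the following properties for every graph $G$ and every model of $G$.

- *Soundness:* any value it returns is the true value of the query.
- *Completeness:* it returns a value whenever the query is identifiable in $G$.

The main result of Chen & Barker (their Proposition 3.2) gives a sufficient set for $\Pr_{\mathbf X}(\mathbf Y)$: all edges whose later endpoint lies in a tier from $\Gamma^-(\mathbf X)$ to $\Gamma^+(\mathbf Y)$.

Our procedure is a *backward pass*. Start with $\mathbf R=\mathbf Y$ and visit the tiers $i=\tau,\dots,1$. In a tier without treatments, form the factor $\Pr(\mathbf r^i|\mathbf v^{<i})$. In a treatment tier, first add to $\mathbf R$ the ancestors of $\mathbf R^i$ in $G[\mathbf V^i\setminus\mathbf X]$. Then compute a factor $Q[\mathbf S]$ for each c-component $\mathbf S$ of $G[\mathbf R^i]$ by IDENTIFY$(\mathbf S,\mathbf V^i)$, and fail if a call fails. Before leaving any tier, add to $\mathbf R$ each nontreatment on which a new factor depends as a function.

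**Proposition 3.2.** *The edges with both endpoints in the same treatment tier are sufficient for $\Pr_{\mathbf X}(\mathbf Y)$. If the effect is identifiable in $G$, the backward pass succeeds for every model. Whenever the pass succeeds,*
$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf r\setminus\mathbf y}\ \prod_{i\le\tau:\ \mathbf V^i\cap\mathbf X=\emptyset}\Pr(\mathbf r^i|\mathbf v^{<i})\ \prod_{\mathbf S}Q[\mathbf S].\tag{1}$$
*If the effect is unidentifiable in $G$, the pass fails for almost every model.*

A failure therefore always proves unidentifiability in $G$. On the exceptional models where the pass succeeds for an unidentifiable effect, its answer is still correct.

To see the saving, take $t\ge2$ tiers of $n$ variables, with one treatment in the first tier and one outcome in the last. The earlier theorem keeps all $n^2\binom t2+3t\binom n2$ permitted edges. Proposition 3.2 keeps $3\binom n2$, however many tiers there are.

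### 3.2 Edge Pruning for Conditional Causal Effects

A conditional effect can be identifiable even when some factor $Q[\mathbf S]$ is not, because that factor may cancel on normalization. We cannot inspect such a factor, so the graph must tell us which variables it may involve.

**Definition 3.3.** The set $\mathcal K_1$ of *core edges* consists of:

- **(C1)** the edges with both endpoints in the same treatment tier, except directed edges that leave a terminal target;
- **(C2)** the cross-tier edges $V\to W$ such that $W$ lies in a treatment tier $i\le\zeta$, $V\notin\mathbf X\cup\mathbf Z$ and $W\notin\mathbf X\cup\mathbf Y$.

Two variables $V,W$ *interact* in a positive function $f$ if
$$f(v,w,\mathbf o)\,f(v',w',\mathbf o)\neq f(v,w',\mathbf o)\,f(v',w,\mathbf o)$$
for some states $v,v',w,w'$ and some state $\mathbf o$ of the other variables.

---

**Algorithm 1** Identification From the Core Edges

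**Input:** tiers; query $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$; pruned graph $H=G\cap\mathcal K_1$; distribution $\Pr(\mathbf V)$

1. $\mathbf R\leftarrow\mathbf T$, $\mathcal F\leftarrow\emptyset$
2. **for** $i=\tau$ down to $1$ **do** lines 3–8
3. &emsp;**if** $\mathbf V^i\cap\mathbf X=\emptyset$, add the factor $\Pr(\mathbf r^i|\mathbf v^{<i})$ to $\mathcal F$
4. &emsp;**else** add to $\mathbf R$ the ancestors of $\mathbf R^i$ in $H[\mathbf V^i\setminus\mathbf X]$, and **for** each c-component $\mathbf S$ of $H[\mathbf R^i]$:
5. &emsp;&emsp;**if** IDENTIFY$(\mathbf S,\mathbf V^i)$ succeeds in $H$, add $Q[\mathbf S]$ to $\mathcal F$
6. &emsp;&emsp;**else if** $i>\zeta$ or $\mathbf S\cap\mathbf Y\ne\emptyset$, **fail**
7. &emsp;&emsp;**else** mark $\mathbf S$ as *deferred*, with *scope* $(\mathbf S\cup Pa_H(\mathbf S))\setminus(\mathbf X\cup\mathbf Z)$
8. &emsp;add to $\mathbf R$ each nontreatment that lies in a scope or on which a factor in $\mathcal F$ depends
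9. join two variables of $\mathbf R\setminus\mathbf Z$ if they interact in a factor in $\mathcal F$; let $\mathbf L$ be the union of the connected components that meet $\mathbf Y$
10. **if** $\mathbf L$ meets a scope, **fail**
11. **return** $\sum_{\mathbf l\setminus\mathbf y}\prod_{f\in\mathcal F}f$, normalized over $\mathbf y$, with $\mathbf R\setminus(\mathbf L\cup\mathbf Z)$ fixed at any state

---

**Proposition 3.4.** *For every query $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$, Algorithm 1 is sound and complete, so $\mathcal K_1$ is sufficient. If the query is unidentifiable in $G$, the algorithm fails for almost every model.*

The position of $\mathbf Z$ is unrestricted. For example, let tier 1 contain $A$, $B$ and any other variables, let tier 2 be $\{X,Z\}$, and let tier 3 be $\{Y\}$. Suppose the edges into tier 2 are $A\to Z$, $X\to Z$ and $X\leftrightarrow Z$, and that $Y$ depends on exactly $B$ and $Z$. For $\Pr_X(Y|Z)$, the rules of Chen & Barker prune nothing. Algorithm 1 uses only the three listed edges and defers $\{Z\}$ with scope $\{A\}$. It returns $\sum_b\Pr(b)\Pr(y|b,z)$ if $A$ and $B$ are independent, and otherwise proves the query unidentifiable.

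We next show that no core edge can be dropped, whatever procedure is used.

**Proposition 3.5.** *Fix any query, and suppose each tier $i\le\tau$ has at least seven spare variables. Then a set $\mathcal K$ is sufficient iff $\mathcal K\supseteq\mathcal K_1$.*

### 3.3 Graphical Pruning With Confounding Across Tiers

One may want to test identifiability before any data are collected. The pruned graph alone must then give the same verdict as $G$. We solve this problem for an arbitrary confounding pattern.

If $\zeta<\Gamma^-(\mathbf X)$, then $\Pr_{\mathbf x}(\mathbf z)=\Pr(\mathbf z)$, so the query is identifiable iff $\Pr_{\mathbf X}(\mathbf Y\cup\mathbf Z)$ is. As in Chen & Barker, we then move $\mathbf Z$ into $\mathbf Y$. In this subsection we may thus assume $\mathbf Z=\emptyset$ or $\zeta\ge\Gamma^-(\mathbf X)$.

Restrict the pattern to the indexes $1,\dots,\tau$. A *block* is the union of the tiers in one connected component. A block is *treated* if it contains a treatment. Let $\mathbf E$ be the union of the treated blocks and $\mathbf N$ the union of the others. Set $\lambda=\Gamma^-(\mathbf E)$ if $\mathbf Z=\emptyset$, and $\lambda=1$ otherwise. Let $\mathbf T(V)=\{V\}$ if $V$ is a target, and otherwise let $\mathbf T(V)$ be the set of targets in tiers $\ge\Gamma(V)$.

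**Definition 3.6.** The set $\mathcal K_2$ of *essential edges* consists of the following permitted edges among tiers $1,\dots,\tau$:

- **(E1)** the edges with both endpoints in the same treated block, except directed edges that leave a terminal target;
- **(E2)** the edges $V\to W$ with $V\notin\mathbf X\cup\mathbf T$, $W\notin\mathbf X$ and $\Gamma(V)\ge\lambda$;
- **(E3)** the edges between nontreatments that have the form $V\leftrightarrow W$, or $V\to W$ with $V\in\mathbf Y$, and for which there are distinct targets $T\in\mathbf T(V)$ and $T'\in\mathbf T(W)$ not both in $\mathbf Y$.

**Proposition 3.7.** *Let $H=G\cap\mathcal K_2$. Under any confounding pattern, $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$ is identifiable in $G$ iff it is identifiable in $H$. In that case, with $\mathbf C=\mathbf D(H)\cap\mathbf E$,*
$$\Pr\nolimits_{\mathbf x}(\mathbf y|\mathbf z)\ \propto\sum_{(\mathbf n\cup\mathbf c)\setminus(\mathbf y\cup\mathbf z)}\ \prod_{\mathbf V^i\subseteq\mathbf N}\Pr(\mathbf v^i|\mathbf v^{<i})\ \prod_{\mathbf S}Q[\mathbf S]\tag{2}$$
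*as a function of $\mathbf y$. Here $\mathbf S$ ranges over the c-components of $H[\mathbf C]$, and any remaining variables are fixed at arbitrary states. Each $Q[\mathbf S]$ is computed in $H$ by IDENTIFY$(\mathbf S,\mathbf B)$, where $\mathbf B$ is the block of $\mathbf S$ and $Q[\mathbf B]=\prod_{\mathbf V^i\subseteq\mathbf B}\Pr(\mathbf v^i|\mathbf v^{<i})$.*

**Proposition 3.8.** *Fix any query and confounding pattern, and suppose each tier $i\le\tau$ has at least seven spare variables. Then $G\cap\mathcal K$ determines identifiability in $G$, for all $G$, iff $\mathcal K\supseteq\mathcal K_2$.*

Under strict tiers, $\mathcal K_2$ is contained in each of the edge sets kept by Chen & Barker. Proposition 3.7 therefore implies the equivalences in their Propositions 3.2, 3.5 and 3.6. For a causal effect it also removes every bidirected edge outside the treatment tiers, every edge that leaves a tier before the first treatment, and every cross-tier edge at a treatment.

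For an example with confounding across tiers, take five tiers and let only tiers 2 and 4 be adjacent in the pattern. Place $A$ in tier 2, $B$ in tier 3, $X$ and $C$ in tier 4, and $Y$ in tier 5. With the edges $X\leftrightarrow A\leftrightarrow C$, $X\to C\to Y$ and $A\to B\to Y$, the effect $\Pr_X(Y)$ is unidentifiable. The interval rule would delete $A\to B$ and make it identifiable. Our rule keeps this edge by (E2). It still discards all edges at tier 1 and all bidirected edges in tiers 3 and 5.

## 4 Query-Specific Causal Discovery

Assume strict tiers and that $G$ is a maximal ancestral graph. The discovery algorithm of Chen & Barker calls the procedure FCIEXOGENOUS of Andrews et al. (2020) once for each retained tier. Each call is independent of the others and learns the edges into its tier up to Markov equivalence. By Proposition 3.4, the calls for the treatment tiers are the only ones needed, for any $\mathbf Z$. As in their method, undetermined edge marks must then be resolved from other knowledge.

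In a tier without treatments, checking whether the factor depends on an earlier variable $V$ amounts to testing $V\perp\mathbf R^i\mid\mathbf V^{<i}\setminus\{V\}$. The saving can be exponential even when these tests are counted.

**Proposition 4.1.** *For each $n\ge2$, there are a graph with $n+2$ variables in three tiers and a causal effect for which the discovery algorithm of Chen & Barker performs at least $2^{n-2}$ independence tests. Discovery on the treatment tiers and the backward pass together need only $n$.*

## 5 Conclusion

We found the smallest edge set from which a (conditional) causal effect can be identified under strict tiers. We also found the smallest edge set that decides identifiability without data under any confounding pattern. Both prunings are valid for tiers of any size, and only their minimality uses spare variables. Algorithm 1 works with the exact distribution, and we make no finite-sample claims about it. Optimal pruning for counterfactuals, and the analogue of Proposition 3.5 for general confounding patterns, are not settled here.

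## A Methods for Identifying (Conditional) Causal Effects

We use the following published results.

**(F1) Factors** (Tian & Pearl, 2003). The function $Q[\mathbf C]$ is positive and depends only on $\mathbf C\cup Pa_G(\mathbf C)$. If $\mathbf W\subseteq\mathbf C$ contains its ancestors in $G[\mathbf C]$, then $Q[\mathbf W]=\sum_{\mathbf c\setminus\mathbf w}Q[\mathbf C]$. If $\mathbf W$ is a union of c-components of $G[\mathbf C]$, then $Q[\mathbf C]=Q[\mathbf W]\,Q[\mathbf C\setminus\mathbf W]$, and $Q[\mathbf W]$ is computable from $Q[\mathbf C]$ and $G[\mathbf C]$. For $\mathbf C=\mathbf V$, it is the product over $W\in\mathbf W$ of the conditional of $W$ given its predecessors in a topological order. Choosing an order that respects the tiers gives the expressions for $Q[\mathbf V^i]$ and $Q[\mathbf B]$ used above.

**(F2) Hedges.** A *hedge* for a c-connected set $\mathbf S$ is a c-connected set $\mathbf F\supsetneq\mathbf S$ whose members are all ancestors of $\mathbf S$ in $G[\mathbf F]$. IDENTIFY$(\mathbf S,\mathbf C)$ replaces $\mathbf C$ by the ancestors of $\mathbf S$ in $G[\mathbf C]$, then by the c-component of $G[\mathbf C]$ containing $\mathbf S$, and repeats, updating $Q[\mathbf C]$ by (F1). It reaches $\mathbf S$ iff $\mathbf C$ contains no hedge for $\mathbf S$. The effect $\Pr_{\mathbf X}(\mathbf Y)$ is identifiable iff no c-component of $G[\mathbf W]$ has a hedge in $G$, where $\mathbf W$ is the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$ (Huang & Valtorta, 2006; Shpitser & Pearl, 2006a).

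**(F3) Conditioning** (Shpitser & Pearl, 2006b, Corollary 1 and Theorem 6; see Kivva et al., 2023, for positive models). Let $\mathbf Z^\circ$ consist of the $Z\in\mathbf Z$ that are d-separated from $\mathbf Y$ by $\mathbf X\cup\mathbf Z\setminus\{Z\}$ once the edges into $\mathbf X$ and out of $Z$ are deleted. Then $\Pr_{\mathbf X}(\mathbf Y|\mathbf Z)$ is identifiable iff $\Pr_{\mathbf X\cup\mathbf Z^\circ}(\mathbf T\setminus\mathbf Z^\circ)$ is.

**(F4) Separation** (Darwiche, 2009, Theorem 4.1). Two sets are d-separated by a third iff they are disconnected after restricting the graph to the ancestors of all three and deleting the directed edges out of the third. We apply this with the hidden variables made explicit.

**(F5) Genericity** (Meek, 1995). Fix a directed acyclic graph and finite state spaces of size at least two. For almost all parameters, every conditional independence is implied by d-separation.

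## B Proofs

The tiers after $\tau$ contain no ancestor of $\mathbf T$, so we delete them throughout. The following lemma is used in most of the proofs.

**Lemma B.1.**

*(a) No bidirected edge joins $\mathbf D$ to $\mathbf A\setminus\mathbf D$. The parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X\cup\mathbf Z$, and those of $\mathbf A\setminus\mathbf D$ lie in $(\mathbf A\setminus\mathbf D)\cup\mathbf X\cup\mathbf Z$.*

*(b) The query is unidentifiable iff some c-component of $G[\mathbf D]$ has a hedge. Every such hedge contains a treatment. Equivalently, the query is unidentifiable iff some c-connected $\mathbf S\subseteq\mathbf D$ has a hedge that contains a treatment.*

*(c) No directed edge leaving a terminal target points to an ancestor of $\mathbf T$.*

*Proof.* (a) A nontreatment parent of $\mathbf A$ lies in $\mathbf A$, and $\mathbf D$ is a union of connected components of $G'$.

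(b) For each separation statement in (F3), the graph produced by (F4) is $G'$ together with isolated treatments. Hence $\mathbf Z^\circ=\mathbf Z\setminus\mathbf D$. A directed path that avoids $\mathbf X$ and stops at its first target lies in $G'$, so its start is in $\mathbf D$ iff its end is. Thus $\mathbf D$ is the set of ancestors of $\mathbf T\setminus\mathbf Z^\circ$ in $G[\mathbf V\setminus(\mathbf X\cup\mathbf Z^\circ)]$. The first claim follows from (F2) and (F3).

A hedge without treatments for a c-component of $G[\mathbf D]$ would lie in $\mathbf A$, and hence in $\mathbf D$ by (a). This contradicts the maximality of the c-component. Finally, let $\mathbf F$ be a hedge for $\mathbf S\subseteq\mathbf D$ that contains a treatment, and let $\mathbf S'\supseteq\mathbf S$ be a c-component of $G[\mathbf D]$. Then $\mathbf F\cup\mathbf S'$ is a hedge for $\mathbf S'$.

(c) The head of such an edge lies in tier $\tau$. The only target it could reach is the terminal one, which would close a directed cycle. ∎

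By (c), deleting the edges out of a terminal target changes neither the ancestors of a subset of $\mathbf A$ in any induced subgraph, nor the edges among those ancestors. Since IDENTIFY begins by passing to ancestors, its runs on subsets of $\mathbf A$ are also unchanged.

### B.1 Proof of Propositions 3.2 and 3.4

For $\mathbf Z=\emptyset$, lines 1–8 are the backward pass and no set is deferred. We therefore treat both propositions together.

Let $\mathbf C^i$ be the set of ancestors of $\mathbf R^i$ in $G[\mathbf V^i\setminus\mathbf X]$. In a tier without treatments, (F1) gives
$$\Pr(\mathbf r^i|\mathbf v^{<i})=\sum_{\mathbf c^i\setminus\mathbf r^i}Q[\mathbf C^i].\tag{3}$$
Suppose $\mathbf R\subseteq\mathbf A$ when iteration $i$ begins. By Lemma B.1(c), lines 4 and 5 behave as they would in $G$. In particular, $\mathbf C^i=\mathbf R^i$ after line 4. A deferred set avoids $\mathbf X\cup\mathbf Y$ and lies in a treatment tier $i\le\zeta$, so by (C1) and (C2) its scope is the same in $H$ and $G$. By (F1) and (3), line 8 adds only nontreatment parents of $\mathbf C^i$ from earlier tiers. By induction, $\mathbf R\subseteq\mathbf A$ throughout, and $\mathbf R^i$ is final after iteration $i$.

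**Soundness.** Suppose the algorithm does not fail. Start from
$$\Pr\nolimits_{\mathbf x}(\mathbf v\setminus\mathbf x)=\prod_iQ[\mathbf V^i\setminus\mathbf X]$$
and sum out $\mathbf V^i\setminus(\mathbf R\cup\mathbf X)$ for $i=\tau,\dots,1$. By line 8, the factors already obtained from later tiers, including the deferred ones, do not depend on these variables. The sum therefore acts only on $Q[\mathbf V^i\setminus\mathbf X]$. It yields $\Pr(\mathbf r^i|\mathbf v^{<i})$ in a tier without treatments, and $Q[\mathbf R^i]=\prod_{\mathbf S}Q[\mathbf S]$ in a treatment tier. Hence
$$\Pr\nolimits_{\mathbf x}(\mathbf r)=\Phi\,\Psi,\qquad \Phi=\prod_{f\in\mathcal F}f,\qquad\Psi=\prod_{\mathbf S\text{ deferred}}Q[\mathbf S].$$
For $\mathbf Z=\emptyset$, this proves (1).

In general, fix $\mathbf x,\mathbf z$ and let $\mathbf L'=\mathbf R\setminus(\mathbf L\cup\mathbf Z)$. By line 10, $\Psi$ does not depend on $\mathbf L$. Changing one variable of $\mathbf L$ multiplies $\Phi$ by some ratio. By line 9, this ratio is unaffected by changing any one variable of $\mathbf L'$, so it does not depend on $\mathbf l'$. Thus $\Phi=\phi(\mathbf l)\psi(\mathbf l')$ for positive functions $\phi,\psi$. It follows that $\Pr_{\mathbf x}(\mathbf l|\mathbf z)\propto\phi(\mathbf l)$, and line 11 returns the true value.

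**Completeness.** Suppose the query is identifiable in $G$. We first show that line 5 succeeds for each $\mathbf S$ that meets $\mathbf D$. Such a set lies in $\mathbf D$ by Lemma B.1(a). By Lemma B.1(b), a hedge for it contains no treatment. The hedge would then lie in $\mathbf C^i=\mathbf R^i$, which is impossible because $\mathbf S$ is a c-component of $G[\mathbf R^i]$.

Outcomes lie in $\mathbf D$. So do all members of $\mathbf A$ in tiers after $\zeta$, since their directed paths avoid $\mathbf Z$. Hence the algorithm never fails at line 6. Each deferred set lies in $\mathbf A\setminus\mathbf D$, and by Lemma B.1(a) so does its scope.

It remains to show that $\mathbf L\subseteq\mathbf D$. We claim that every factor in $\mathcal F$ is a function of $\mathbf D\cup\mathbf X\cup\mathbf Z$ times a function of $(\mathbf A\setminus\mathbf D)\cup\mathbf X\cup\mathbf Z$. For $Q[\mathbf S]$, this follows from Lemma B.1(a). For (3), the same lemma gives such a factorization $Q[\mathbf C^i]=Q[\mathbf C^i\cap\mathbf D]\,Q[\mathbf C^i\setminus\mathbf D]$. No summed variable lies in $\mathbf X\cup\mathbf Z$, so the sum factorizes too. Consequently no variable of $\mathbf D\setminus\mathbf Z$ interacts with one of $\mathbf A\setminus(\mathbf D\cup\mathbf Z)$. Thus $\mathbf L\subseteq\mathbf D$, and the algorithm does not fail at line 10.

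**Failure for almost every model.** For $\mathbf S\subseteq\mathbf C\subseteq\mathbf V$, let $f=\sum_{\mathbf c\setminus\mathbf s}Q[\mathbf C]$ and $\mathbf O=\mathbf S\cup(\mathbf V\setminus\mathbf C)$. The factors in line 3 have this form with $(\mathbf C,\mathbf S)=(\mathbf V^i,\mathbf R^i)$, and those in line 5 have it with $\mathbf C=\mathbf S$.

Let $G_{\mathbf C}$ be $G$ with its hidden variables explicit and all edges into $\mathbf V\setminus\mathbf C$ deleted. Give the variables of $\mathbf V\setminus\mathbf C$ arbitrary positive marginals. The distribution of $\mathbf O$ in this network is $f$ times those marginals. So $f$ depends on $V\notin\mathbf C$ iff $V$ and $\mathbf S$ are dependent given $\mathbf V\setminus(\mathbf C\cup\{V\})$. Likewise, $V,W\in\mathbf O$ interact in $f$ iff they are dependent given $\mathbf O\setminus\{V,W\}$. Neither property involves the added marginals. By (F4), (F5) and Fubini's theorem, almost every model therefore satisfies the following for all of the finitely many pairs $(\mathbf C,\mathbf S)$:

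- **(G1)** If $V\notin\mathbf C$ has a directed path to $\mathbf S$ whose other vertices lie in $\mathbf C$, then $f$ depends on $V$.
- **(G2)** If distinct $V,W\in\mathbf O$ are joined in $G_{\mathbf C}$ by a path among the ancestors of $\mathbf O$, and no directed edge of this path leaves $\mathbf O\setminus\{V,W\}$, then $V$ and $W$ interact in $f$.

Fix such a model. Suppose the query is unidentifiable and the algorithm does not fail at line 6. We show that it fails at line 10.

*Step 1: the pass finds all relevant ancestors.* We claim that $\mathbf C^i=\mathbf A^i$ for each $i$, and that every nontreatment parent of $\mathbf A^i$ in an earlier tier is in $\mathbf R$ after iteration $i$. Use downward induction on $i$. A variable of $\mathbf A^i$ has a directed path to $\mathbf T$ that avoids $\mathbf X$. The last vertex of this path in tier $i$ is a target or a parent of some later $\mathbf A^j$, so it is already in $\mathbf R$. This gives $\mathbf C^i=\mathbf A^i$. The claim about parents follows from (G1) for the factors in $\mathcal F$. For deferred sets it follows from the definition of a scope and $\mathbf Z\subseteq\mathbf R$.

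In particular, $\mathbf R^i=\mathbf A^i$ in each treatment tier. By Lemma B.1(b), some c-component of $G[\mathbf D]$ has a hedge and lies in a treatment tier $i$. It is a c-component of $G[\mathbf R^i]$, so it is deferred.

*Step 2: a path to a scope.* By Step 1, $G'$ has a path from $\mathbf Y$ to a deferred set. Let $\pi$ be its initial segment up to the first vertex that lies in a deferred set or a scope. No edge of $\pi$ has an arrowhead in a deferred set. Indeed, only the last edge could, and its other endpoint would then lie in that set or its scope. It follows that $\pi$ ends in a scope. Otherwise it would end at a member of $\mathbf Z$ in a deferred set, and every edge of $G'$ at a member of $\mathbf Z$ has an arrowhead there.

*Step 3: the path stays linked to $\mathbf Y$.* Partition $\mathbf A$ into *parts*: the sets $\mathbf A^i$ for tiers without treatments, and the c-components of $G[\mathbf A^i]$ for treatment tiers. Assign each edge of $G'$ to the part that contains its arrowhead or arrowheads. If an edge at $V$ is assigned to a part not containing $V$, it is a directed edge from $V$ to another part. Then $V\notin\mathbf Z$, and $V\in\mathbf R$ by Step 1.

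Both ends of $\pi$ lie in $\mathbf R\setminus\mathbf Z$. Let $V,W$ be consecutive vertices of $\mathbf R\setminus\mathbf Z$ along $\pi$. By the previous paragraph, all edges and inner vertices between them belong to a single part. By Step 2, this part is not deferred, so it has a factor $f\in\mathcal F$ with an associated pair $(\mathbf C,\mathbf S)$. The subpath lies in $G_{\mathbf C}$ and has its ends in $\mathbf O$. By Step 1, its inner vertices are ancestors of $\mathbf S$ in $G_{\mathbf C}$. An inner vertex that is the tail of a directed edge is not in $\mathbf Z$, hence not in $\mathbf R$, hence not in $\mathbf O$. By (G2), $V$ and $W$ interact in $f$.

The last vertex of $\pi$ therefore lies in $\mathbf L$, and the algorithm fails at line 10. ∎

### B.2 Proof of Proposition 3.5

Call an edge $e$ *indispensable* if there is a graph $G$ containing $e$ with two properties. First, the query is identifiable in $G-e$. Second, some model $M$ of $G$ and some model $M'$ of $G-e$ have the same $\Pr(\mathbf V)$ but give the query different values.

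Every sufficient set contains every indispensable edge. Otherwise the procedure receives the same input for $M$ and $M'$. It must return the value of $M'$, which is wrong for $M$. Supersets of sufficient sets are sufficient, so it remains to show that all core edges are indispensable.

In the constructions below, all variables are binary, and a *fresh* variable is a spare variable not used so far. A *noisy copy* of a bit flips it independently with probability $1/4$. Unmentioned variables are independent fair bits. We handle (C1) in the more general form (E1), which is needed again later.

**Lemma B.2.** *Under any confounding pattern and for any query, every edge of type (E1) is indispensable if each tier has seven spare variables.*

*Proof.* **The graph.** Let $e$ have endpoints $V,W$ in a treated block. Choose a target $T^*$ in tier $\tau$ that is not the tail of $e$, which (E1) makes possible. If $T^*$ is an endpoint of $e$, name it $W$ and set $\rho=T^*$. Otherwise let $\rho$ be fresh in the last tier of the block, and add $\rho\to T^*$.

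For two variables $A,A'$ of the block, let $A\cdots A'$ denote a bidirected path that follows a shortest route in the pattern, with one fresh variable in each intermediate tier. It is a single edge for distinct variables in equal or adjacent tiers, and it is trivial if $A=A'$. Build a bidirected path $P$ as in the table. Here $X$ is a treatment in the block, and $B$ is fresh in the tier of $X$.

| Case | Edge $e$ | Path $P$ | Special edges |
|---|---|---|---|
| 1 | $V\leftrightarrow W$, $W\notin\mathbf X$; take $X=V$ if $V\in\mathbf X$ | $X\cdots V\leftrightarrow W\cdots\rho$ | none |
| 2 | $V\leftrightarrow W$, both in $\mathbf X$, $\Gamma(W)\le\Gamma(V)$ | $V\leftrightarrow W\cdots\rho$ | $W\to V$ |
| 3 | $V\to W$, $V\in\mathbf X$, $W\notin\mathbf X$ | $V\cdots W\cdots\rho$ | $V\to W$ |
| 4 | $V\to W$, $W\in\mathbf X$; take $X=W$ | $X\cdots V\cdots B\cdots\rho$ | $V\to W$, $B\to X$ |
| 5 | $V\to W$, neither in $\mathbf X$ | $X\cdots V\cdots B\cdots\rho\cdots W$ | $V\to W$, $B\to X$ |

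Add the special edges. Then add an edge to $\rho$ from every vertex of $P\setminus\{\rho\}$ that does not yet have a child. Finally, take a fresh $J$ in tier 1 and add an edge from $J$ to every other variable.

The resulting graph $G$ is acyclic and uses only permitted edges. Each vertex of $P\setminus\{\rho\}$ has exactly one child, which is on $P$, while $\rho$ has no child on $P$. The path uses at most four fresh variables per tier. With $J$, $V$ and $W$, seven spare variables per tier are enough.

**Identifiability in $G-e$.** It is enough to identify $\Pr_{\mathbf X}(\mathbf T)$, and we apply Lemma B.1(b) to this effect. Suppose some $\mathbf S\subseteq\mathbf A$ has a hedge that contains a treatment. The hedge then contains a child of that treatment as well.

In cases 1–3, no treatment shares a c-component of $G-e$ with one of its children, so this is impossible. In cases 4 and 5, the only edge out of a treatment is $X\to\rho$. The hedge must therefore contain all of $P$ between $X$ and $\rho$. Neither $V$ nor $\rho$ has a child on $P$ in $G-e$, so both lie in $\mathbf S$. Since $\mathbf S$ is c-connected, it contains $B$. But $B$ is not a target and its only child is a treatment, so $B\notin\mathbf A$. This is a contradiction.

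**The models.** Let $J$ be a fair bit in both models. For $J=0$, we use a noisy form of the parity construction of Shpitser & Pearl (2006a). Let $\varepsilon$ be an independent bit that equals 1 with probability $1/4$.

- In $M$, every bidirected edge carries a fair hidden bit. Each vertex of $P$ is the sum modulo 2 of its parents on $P$ and its incident hidden bits, with $\varepsilon$ added at $\rho$.
- In $M'$, we set $\rho=\varepsilon$, and the other vertices of $P$ are independent fair bits.
- In both, $T^*$ is a noisy copy of $\rho$ if $T^*\ne\rho$.

On any proper subset of the vertices of $P$, the sums of incident hidden bits are independent fair bits. Hence in $M$ the variables of $P\setminus\{\rho\}$ are independent fair bits, independent of $\varepsilon$. Adding up all the equations on $P$ gives $\rho=\varepsilon$. So $M$ and $M'$ have the same positive distribution given $J=0$.

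Under $do(\mathbf x)$, the equations of only a proper subset of $P$ remain, and this subset includes $\rho$. Thus $T^*$ is fair in $M$ but biased in $M'$. The interventional distributions $p,p'$ of $\mathbf T$ given $J=0$ therefore differ, say at $(\mathbf y,\mathbf z)$.

For $J=1$, let the other variables follow the same positive product distribution in both models, with marginal $\mu$ on $\mathbf T$. The two values of $\Pr_{\mathbf x}(\mathbf y|\mathbf z)$ are
$$\frac{p(\mathbf y,\mathbf z)+\mu(\mathbf y,\mathbf z)}{p(\mathbf z)+\mu(\mathbf z)}\qquad\text{and}\qquad\frac{p'(\mathbf y,\mathbf z)+\mu(\mathbf y,\mathbf z)}{p'(\mathbf z)+\mu(\mathbf z)}.$$
If $p(\mathbf z)=p'(\mathbf z)$, they differ for every $\mu$. Otherwise, consider the point masses $\mu$ at $(\mathbf y,\mathbf z)$ and at $(\mathbf y',\mathbf z)$ for some $\mathbf y'\neq\mathbf y$. Switching from the first to the second lowers the two values by $1/(p(\mathbf z)+1)$ and $1/(p'(\mathbf z)+1)$, which are unequal. The values thus differ for one of these point masses, and by continuity for a nearby positive product distribution. ∎

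Now let $e$ be an edge $V\to W$ of type (C2). Choose a treatment $X$ in the tier of $W$, and let $G$ contain $e$, $X\to W$ and $X\leftrightarrow W$. If $W\in\mathbf Z$, set $Z=W$. Otherwise choose $Z\in\mathbf Z$ in tier $\zeta$, add $W\to Z$, and let $Z$ be a noisy copy of $W$. If $V\in\mathbf Y$, set $Y=V$. Otherwise choose $Y\in\mathbf Y$ and a fresh $J$ in tier 1, add $V\leftarrow J\to Y$, and let $V$ and $Y$ be noisy copies of $J$.

In $G-e$, no path joins $W$ to $\mathbf Y$. So $W\notin\mathbf D$, and the query is identifiable by Lemma B.1(b).

Let $U$ be the fair hidden bit on $X\leftrightarrow W$, and set $X=U$ in both models. With $\varepsilon$ as above, set $W=\big(V\cdot(X\oplus U)\big)\oplus\varepsilon$ in $M$ and $W=\varepsilon$ in $M'$. The two observational distributions are equal and positive.

Under $do(\mathbf x)$ in $M$, the variables $Y,V,W,Z$ form a binary Markov chain in which consecutive members are dependent. Correlations multiply along such a chain, so $Y$ depends on $Z$. Under $do(\mathbf x)$ in $M'$, the sets $\mathbf Y$ and $\mathbf Z$ are independent. The query values differ, so $e$ is indispensable. ∎

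### B.3 Proof of Proposition 3.7

**The set $\mathbf D$ is preserved on the treated blocks.** For each $V\in\mathbf A$ with $\Gamma(V)\ge\lambda$, fix a directed path from $V$ that avoids $\mathbf X$ and stops at its first target $T_V$. Then $T_V\in\mathbf T(V)$, and all edges of the path have type (E2). Hence $G$ and $H$ have the same set $\mathbf A$ in tiers $\ge\lambda$. If $\mathbf Z=\emptyset$, this gives $\mathbf D(H)\cap\mathbf E=\mathbf D(G)\cap\mathbf E$.

If $\mathbf Z\neq\emptyset$, then $\lambda=1$. Consider an edge of $G'$ between $V$ and $W$ that is missing from $H$. It is not of type (E2), so it is bidirected or leaves an outcome. It is not of type (E3), so either $T_V=T_W$ or both are outcomes. In $H'$, the variable $V$ is joined to $T_V$ and $W$ is joined to $T_W$. Therefore $V\in\mathbf D(H)$ iff $W\in\mathbf D(H)$. Restoring the missing edges thus adds nothing to $\mathbf D(H)$, and $\mathbf D(H)=\mathbf D(G)$.

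**Identifiability is preserved.** A hedge as in Lemma B.1(b) is c-connected and contains a treatment, so it lies in one treated block. Its members are ancestors of $\mathbf T$. By (E1) and Lemma B.1(c), $G$ and $H$ induce the same subgraph on it. The two graphs therefore have the same such hedges, and Lemma B.1(b) gives the equivalence.

**The formula.** Suppose the query is identifiable. Each $\mathbf S$ in (2) is a c-component of $G[\mathbf D]$ and has no hedge. So IDENTIFY$(\mathbf S,\mathbf B)$ succeeds, and by Lemma B.1(c) it runs identically in $H$. By (F1), the product in (2) equals $Q[\mathbf N\cup\mathbf C]$.

Let $\mathbf W$ be any set with $\mathbf D\subseteq\mathbf W\subseteq\mathbf V\setminus\mathbf X$, and let $\mathbf W'$ be the set of ancestors of $\mathbf T\cap\mathbf W$ in $G[\mathbf W]$. Each member of $\mathbf D$ has a directed path to a target inside $\mathbf D$, so $\mathbf D\subseteq\mathbf W'\subseteq\mathbf A$. By (F1) and Lemma B.1(a),
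$$\sum_{\mathbf w\setminus\mathbf t}Q[\mathbf W]=\sum_{\mathbf w'\setminus\mathbf t}Q[\mathbf W']=\Big(\sum_{\mathbf d\setminus\mathbf t}Q[\mathbf D]\Big)\Big(\sum_{\mathbf w'\setminus(\mathbf d\cup\mathbf t)}Q[\mathbf W'\setminus\mathbf D]\Big).$$
The first factor depends only on $\mathbf x,\mathbf y,\mathbf z$. The second is positive and does not depend on $\mathbf y$. Taking $\mathbf W=\mathbf V\setminus\mathbf X$ gives $\Pr_{\mathbf x}(\mathbf y,\mathbf z)$, and taking $\mathbf W=\mathbf N\cup\mathbf C$ gives the right side of (2). These two are therefore proportional in $\mathbf y$. ∎

### B.4 Proof of Proposition 3.8

If $\mathcal K\supseteq\mathcal K_2$, apply Proposition 3.7. For the converse, we construct for each $e\in\mathcal K_2$ a graph $G$ such that the query is unidentifiable in $G$ and identifiable in $G-e$. If $e\notin\mathcal K$, these two graphs have the same pruning.

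Lemma B.2 covers type (E1), because $M'$ is also a model of $G$. Type (E3) is empty when $\mathbf Z=\emptyset$. Two cases remain, and each uses at most four fresh variables per tier.

**Type (E2) with $\mathbf Z=\emptyset$.** Let $e$ be $V\to W$. Choose a treatment $X$ in the block containing tier $\lambda$, and an outcome $Y$ in tier $\tau$. Take a fresh $B$ in tier $\lambda$ and a fresh $\rho$ in the last tier of that block. Build the bidirected path $P=X\cdots B\cdots\rho$. Add $B\to V\to W$ and $\rho\to Y$, and add $W\to Y$ unless $W=Y$. Let every vertex of $P\setminus\{B,\rho\}$ point to $\rho$.

In $G$, the set $P$ is a hedge for $P\setminus\{X\}\subseteq\mathbf D$. In $G-e$, a hedge as in Lemma B.1(b) must contain $X$ and $\rho$, so it equals $P$. Since $B$ has no child on $P$, it must belong to the set $\mathbf S\subseteq\mathbf D$. But $B$ is no longer an ancestor of an outcome, so there is no such hedge.

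**Types (E2) and (E3) with $\mathbf Z\ne\emptyset$.** Choose $Y\in\mathbf Y$, $Z\in\mathbf Z$ in tier $\zeta$, and a treatment $X$ with $\Gamma(X)\le\zeta$. We first place $e$ on a path between distinct targets $T,T'$ that are not both outcomes.

- For type (E3), take $T,T'$ from Definition 3.6. Add $V\to T$ unless $V=T$, and add $W\to T'$ unless $W=T'$.
- For type (E2), choose $T'\in\mathbf T(W)$ and add $W\to T'$ unless $W=T'$. Set $T=Z$ if $T'\in\mathbf Y$, and $T=Y$ otherwise. Add $T\leftarrow J_0\to V$ with $J_0$ fresh in tier 1.

This path has no inner target and no edge out of $\mathbf Z$. Name its ends so that $T'\in\mathbf Z$ and $T\ne Z$. If $T\in\mathbf Z$, add $Y\leftarrow J_1\to T$. If $T'\neq Z$, add $T'\leftarrow J_2\to Z$. Here $J_1$ and $J_2$ are fresh in tier 1. Finally, take a fresh $C$ in the tier of $X$ and add $X\to C$, $X\leftrightarrow C$ and $C\to Z$.

Apart from isolated targets, $G'$ is a single path from an outcome through $e$ to $C$, and it contains no other outcome. So $C\in\mathbf D(G)$ and $C\notin\mathbf D(G-e)$. The only possible hedge with a treatment is $\{X,C\}$, for the set $\{C\}$. Lemma B.1(b) completes the proof. ∎

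### B.5 Proof of Proposition 4.1

Take the tiers $\{X\}$, $\{A_1,\dots,A_n\}$ and $\{Y\}$. Join every pair $A_j,A_k$ by a bidirected edge and add $X\to A_1\to Y$. This is a maximal ancestral graph.

For $\Pr_X(Y)$, the algorithm of Chen & Barker runs FCIEXOGENOUS on all three tiers. For each pair that stays adjacent, this procedure tests every subset of the other neighbors of an endpoint. For $A_1,A_2$, these include all $2^{n-2}$ subsets of $\{A_3,\dots,A_n\}$.

The only treatment tier is the single variable $X$, so discovery there needs no test. The backward pass tests whether $\Pr(y|\mathbf v^{<3})$ depends on each of $A_1,\dots,A_n$. No further test is needed, because tier 1 has no nontreatment. ∎
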